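# A Decomposition Method with the Optimal Superlinear Exponent for Analytic Nonsmooth Inclusions under a Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence theorems in nonsmooth optimization usually rest on nondegeneracy or growth conditions. This paper determines the rate that survives without them. We consider inclusions $0\in T(x)+\partial F(x)+N_X(x)$ in a fixed dimension $n$, where $T$ is analytic, $F$ is the largest eigenvalue of an analytic symmetric matrix, and a weak Minty condition holds. Convex, quasiconvex and, locally, variationally convex minimization problems with such data are included. With $L=\log(1/\varepsilon)$, a space decomposition method finds an $\varepsilon$-solution from $O(L^{1-2^{-n}}\sqrt{\log L})$ values of $T$ and $F$, uniformly over problems with given matrix size, analytic bounds and Minty constants. Every deterministic method needs $\Omega((L/\log L)^{1-2^{-n}})$ evaluations on this class, so the exponent is exact in every dimension. For $n\ge2$ this lower bound uses operators $T$ that need not be gradients. For convex minimization we prove the lower bound $\Omega(\sqrt{L/\log L})$, which gives the exact exponent when $n=1$. Only evaluations are counted.

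## 1. Introduction

Our starting point is the possibly nonconvex program

$$
\min_{x\in X} f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\ j\in J, \tag{1}
$$

where $X\subset R^n$ is compact and convex, $f$ is a maximum of finitely many smooth functions, and the $g_j$ are smooth. The stationary points of its penalty function $F=f+\rho\max\{0,\max_j g_j\}$ solve, with $T=0$, the inclusion

$$
0\in A(x):=T(x)+\partial F(x)+N_X(x). \tag{2}
$$

Here $\partial$ is the Clarke subdifferential and $N_X$ is the normal cone. Allowing a smooth map $T$ brings in saddle point problems and variational inequalities.

Lu, Wang, Pang, and Li [1] treat such penalty functions by combining the $\mathcal{VU}$-decomposition [2, 3] with the redistributed bundle method [4]. Their conceptual algorithm converges superlinearly under linear independence, a relative interior condition, and a positive definite $\mathcal U$-Hessian. Black-box superlinear methods have since been found under strong second-order conditions by Lewis and Wylie [5], under sharpness by Charisopoulos and Davis [6], and under polynomial growth by Gebken and Ulbrich [7]. In each case the guarantee deteriorates as the problem approaches a degenerate one.

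Cutting-plane methods have no such dependence, but their guaranteed rate is only linear. In fixed dimension they take $O(\log(1/\varepsilon))$ steps for convex problems [8]. Anagnostides, Farina, Sandholm, and Zhang [9] extended the ellipsoid method to Lipschitz operators under the Minty condition, and to a restricted range of the weak Minty condition of [10].

We ask whether superlinear convergence can hold uniformly, degenerate problems included, and what its best rate is. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic method solves, to accuracy $\varepsilon$, every problem (2) on the unit ball that satisfies Assumptions 1 and 2 below with given constants. These assumptions require bounded analytic data and a weak Minty inequality, whose constant may be arbitrarily large. Writing $L=\log(1/\varepsilon)$, we prove

$$
c\,\Big(\frac{L}{\log L}\Big)^{1-2^{-n}}\le N(\varepsilon)\le C\,L^{1-2^{-n}}\sqrt{\log L}. \tag{3}
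$$

Thus the best worst-case error after $k$ evaluations is $\exp(-k^{\alpha_n+o(1)})$, where $\alpha_n=2^n/(2^n-1)$ takes the values $2,\frac43,\frac87,\dots$ To our knowledge, neither bound has appeared in the literature.

The scope is as follows. Evaluations are exact, the constants depend on $n$, and no efficiency is claimed for the auxiliary computations. The upper bound applies in particular to minimization, using function values only. For that subclass we show that the optimal exponent of $L$ lies between $1/2$ and $1-2^{-n}$, and we do not determine it for $n\ge 2$.

Several ingredients are borrowed. Convexifying the function before modeling it is the device of [4]. Separate treatment of the thin directions of a localization set appears in [11, 12]. Describing a graph by a moment matrix comes from [13], and the determinant count in Lemma 4 is familiar from linear bandits [14]. The lower bound combines a resisting oracle [8] with the dimension count of the polynomial method [15].

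Section 2 describes the problem class and builds a subroutine that either solves (2) or separates the Minty point from a thin box. Section 3 gives the algorithm and proves the upper bound. Section 4 proves the lower bounds. Section 5 returns to constrained and second-order cone programs.

## 2. The Decomposition Results

### 2.1. The Problem Class

Let $X$ be a known nonempty compact convex subset of the closed unit ball of $R^n$. Fix an integer $D\ge1$ and numbers $B,R>0$, $\kappa\ge0$, $\gamma\in(0,1]$, all known to the algorithm. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n,D,B,R,\kappa,\gamma$. An *evaluation* at $x\in X$ returns $T(x)$ and $F(x)$.

**Assumption 1.** One has $F(x)=\lambda_{\max}(S(x))$ for a symmetric $D\times D$ matrix $S(x)$. The entries of $S$ and the components of $T$ are holomorphic and bounded by $B$ on $\{z\in\mathbb C^n:\|z\|<1+R\}$, and they are real at real points.

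The matrix $S$ is not available to the algorithm. Block diagonal matrices produce maxima, and $S_1\otimes I+I\otimes S_2$ produces sums. Hence the penalty function of (1) has this form when its data are analytic.

Since $F(x)=\max_{\|w\|=1}w^{\top}S(x)w$, Cauchy's estimates give constants $\Lambda\ge1$ and $\eta\ge2$ with the following properties. On $X$ we have $|F|\le\Lambda$, and both $F$ and $T$ are $\Lambda$-Lipschitz. Moreover,

$$
F_\eta:=F+\frac{\eta}{2}\|\cdot\|^2\quad\text{is such that}\quad F_\eta-\|\cdot\|^2\ \text{is convex near the unit ball.} \tag{4}
$$

**Assumption 2.** There is a point $\bar x\in X$ such that

$$
\langle v,y-\bar x\rangle\ge-\kappa\|v\|^{1+\gamma}\qquad\text{for all }y\in X,\ v\in A(y). \tag{5}
$$

For $\kappa=0$ this is the Minty condition, and for $\gamma=1$ it is the weak Minty condition of [10]. No smallness of $\kappa$ is required.

**Definition 1.** A point $y\in X$ is an *$\varepsilon$-solution* of (2) if there are $y'\in X$ and $v'\in A(y')$ with $\|y'-y\|\le\varepsilon$ and $\|v'\|\le\varepsilon$.

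If $T=0$ and $F$ is convex on $X$, the subgradient inequality shows that every $\varepsilon$-solution satisfies

$$
F(y)\le\min_X F+(2+\Lambda)\varepsilon. \tag{6}
$$

**Proposition 2.** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

(i) *$A$ is monotone and $0\in A(\bar x)$. Here $\kappa=0$.*

(ii) *$T=0$ and $F$ is nondecreasing along every segment of $X$ issuing from $\bar x$. Here $\kappa=0$. This covers convex, quasiconvex and star-convex functions.*

(iii) *$T=0$, $0\in\partial F(\bar x)$, and for some $r_1>0$ one has $\langle g,y-\bar x\rangle\ge0$ whenever $g\in\partial F(y)$, $\|g\|\le r_1$ and $\|y-\bar x\|\le r_1$. In addition, $X$ is a ball of radius $r\le r_1/(16\eta)$ centered within $r/2$ of $\bar x$. Here $\kappa=2$ and $\gamma=1$.*

*Proof.* Case (i) is immediate. In the other cases write $v=g+w$ with $g\in\partial F(y)$ and $w\in N_X(y)$, so that $\langle w,y-\bar x\rangle\ge0$. In case (ii), (4) gives $\langle g,\bar x-y\rangle\le F'(y;\bar x-y)\le0$.

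In case (iii) we have $\|y-\bar x\|\le2r\le r_1$, so the claim is clear if $\|g\|\le r_1$. If $\|v\|\ge r_1/2$, then $\langle v,y-\bar x\rangle\ge-r_1\|v\|\ge-2\|v\|^2$. In the remaining situation $\|w\|\ge r_1/2$, whence $\langle w,y-\bar x\rangle\ge r_1r/4$. By (4), $\langle g,y-\bar x\rangle\ge-4\eta r^2\ge-r_1r/4$. Adding these inequalities completes the proof. □

**Remark 3.** The subgradient condition in (iii) holds if $F$ is variationally convex at $\bar x$ for $0$ in the sense of Rockafellar [16], because the graph of $\partial F$ then coincides near $(\bar x,0)$ with that of a convex function. In particular it holds at tilt-stable minimizers [17]. For max-type objectives these include, by [18], the nondegenerate minimizers of [1, Theorem 11]. None of the three cases requires a growth condition or an isolated solution.

### 2.2. Models around a Thin Box

We use orthogonal decompositions $R^n=\mathcal V\oplus\mathcal U$. Unlike the classical subspaces, they are not defined by a subdifferential: $\mathcal V$ is spanned by the directions in which $\bar x$ has already been located accurately.

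Let $a_1,\dots,a_j$ be an orthonormal basis of $\mathcal V$, where $0\le j\le n$. For $u\in\mathcal U$, $\beta_i\in R$ and $d_i\ge1$, put

$$
E=\Big\{u+\sum_{i\le j}t_ia_i:\ |t_i-\beta_i|\le s_i\Big\},\qquad s_i=\varepsilon^{1/d_i},\qquad \Pi=d_1\cdots d_j. \tag{7}
$$

An empty product equals $1$. Let $\pi(x)$ be the projection of $x$ onto $E$, and let $r(x)=\|x-\pi(x)\|$. Set $p=\lceil1/\gamma\rceil$ and $b=2p+2$.

The next lemma models $T$ and $F$ within distance $\nu$ of $E$, to an accuracy that is a fixed power of $\nu$. Its cost is governed by the product $\Pi$, which is the source of the exponent in (3).

**Lemma 4.** *Suppose Assumption 1 holds. There is a constant $\nu_*>0$ with the following property. Let $\nu=\varepsilon^{2^{-l}}$ for an integer $l\ge0$, and assume that $\nu$ and all $s_i$ are at most $\nu_*$. Put $\delta=\nu^{2b+1}$, and assume that $K=\{x\in X:r(x)\le\nu\}$ is nonempty.*

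(i) *From at most $C(1+2^{-l}\Pi)$ evaluations one obtains a polynomial map within distance $\delta$ of $T$ on $K$.*

(ii) *One can associate a compact set $Z\subset K\times[-\Lambda,\Lambda]$ with each finite list of pairs $(x,F(x))$, $x\in K$, so that the following holds. Start with the empty list and append, one at a time, only pairs outside the current $Z$. Then the length never exceeds $C(1+2^{-l}\Pi)$, and at all times*

$$
t-\delta\le F(x)\qquad\text{for every }(x,t)\in Z. \tag{8}
$$

*Proof.* Complete $a_1,\dots,a_j$ to an orthonormal basis of $R^n$, and set $s_i=0$ for $i>j$. Fix $x^0\in K$ and put

$$
\sigma=\delta^{4D},\qquad \theta_i=\max\{s_i,\nu\}^{1/2},\qquad \xi_i(x)=\frac{\langle a_i,x-x^0\rangle}{4\theta_i^2}.
$$

Then $|\xi_i|\le1$ on $K$. Take $\nu_*$ so small that $\theta_i\le\min\{1/2,R/(4\sqrt n)\}$. Let $m_i$ be the least integer with $\theta_i^{m_i}\le\sigma$. Let $\mathcal P$ be the span of the $M=m_1\cdots m_n$ monomials $\xi^\alpha$ with $\alpha_i<m_i$ for all $i$.

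We have $m_i\le C\max\{1,2^{-l}d_i\}$ for $i\le j$ and $m_i\le C$ for $i>j$. Also $m_i\le C\log(1/\nu)$ for all $i$. Therefore

$$
M\le C(1+2^{-l}\Pi),\qquad M\le C\log^n(1/\nu). \tag{9}
$$

Consider a holomorphic function bounded by $B'$ on the domain in Assumption 1. Cauchy's estimates on the polydisc of radius $R/\sqrt n$ about $x^0$ bound its Taylor coefficient of $\xi^\alpha$ by $B'\prod_i\theta_i^{\alpha_i}$. Its truncation to $\mathcal P$ therefore has coefficients of total modulus at most $2^nB'$, and the truncation error on $K$ is at most $n2^nB'\sigma$.

(i) Choose a basis of the restriction of $\mathcal P$ to $K$, and choose interpolation nodes in $K$ maximizing the modulus of its determinant. By Cramer's rule the Lagrange functions are bounded by $1$ on $K$. The interpolation error for $T$ is thus at most $C(1+M)\sigma$. By (9), this is at most $\delta$ if $\nu_*$ is small.

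(ii) The polynomial $P(x,t)=\det(tI-S(x))$ satisfies

$$
P(x,F(x))=0,\qquad P(x,t)\ge(t-F(x))^D\quad\text{for }t\ge F(x). \tag{10}
$$

Let $\Phi(x,t)$ be the vector of the $M'=(D+1)M$ products $\xi^\alpha t^k$, where $\xi^\alpha$ is one of the above monomials and $0\le k\le D$. Truncating the coefficients of $P$ gives an unknown vector $w$ with

$$
\|w\|\le C,\qquad |P-\langle w,\Phi\rangle|\le C\sigma\quad\text{on }K\times[-\Lambda,\Lambda]. \tag{11}
$$

For a list with vectors $\Phi_1,\dots,\Phi_k$, define

$$
H=\sigma^2I+\sum_{i=1}^k\Phi_i\Phi_i^{\top},\qquad
Z=\{(x,t)\in K\times[-\Lambda,\Lambda]:\ \Phi^{\top}H^{-1}\Phi\le1/\sigma\}. \tag{12}
$$

Appending a pair outside $Z$ multiplies $\det H$ by $1+\Phi^{\top}H^{-1}\Phi>1/\sigma$. Comparing the determinant with the trace gives

$$
\sigma^{2M'-k}\le\det H\le(1+Ck)^{M'}.
$$

For $k=3M'$ this would imply $1/\sigma\le1+3CM'$, which contradicts (9) if $\nu_*$ is small. Hence $k<3M'$ at all times.

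By (10) and (11), $w^{\top}Hw\le CM\sigma^2$. The Cauchy–Schwarz inequality then gives $|\langle w,\Phi\rangle|\le C\sqrt{M\sigma}$ on $Z$. Consequently $|P|\le C\sqrt M\,\delta^{2D}\le\delta^D$ on $Z$, again for small $\nu_*$. Now (8) follows from (10). □

### 2.3. A Redistributed Subroutine

Choose $\mu\in(0,1/2]$ with $\kappa\mu^\gamma3^{p\gamma-1}\le1/2$, and define

$$
v(x)=-\mu\,r(x)^{p-1}(x-\pi(x)),\qquad \tau(x)=c_0\max\{\varepsilon,r(x)\}^{b}. \tag{13}
$$

The constant $c_0\le4^{-b}$ is fixed in the proof of Theorem 7. The map $v$ is continuous, and

$$
\|v(x)\|=\mu\,r(x)^p,\qquad \kappa\|v(x)\|^\gamma\le r(x)/2\quad\text{if }r(x)\le3. \tag{14}
$$

The subroutine approximately solves $v(y)\in A(y)$, which is (2) with a weak attraction toward $E$. Its tolerance $\tau$ grows with the distance from $E$. This grading keeps the cost low even when the solution lies far from the box.

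Put $\bar\nu=\min\{\nu_*,c_0\}$. Call $E$ *admissible* if $\varepsilon\le\bar\nu$, all $s_i\le\bar\nu$, and $r\le3$ on $X$. The *levels* are the integers $l\ge0$ with $\nu_l:=\varepsilon^{2^{-l}}\le\bar\nu$. There are at most $1+\log_2L$ of them. Write $K_l,\delta_l,Z_l$ for the objects of Lemma 4, ignoring empty sets $K_l$.

The level of a point $x\in X$ is the least $l$ with $x\in K_l$. If there is none, call $x$ *remote*. A point of level $l$ satisfies $\nu_l^2\le\max\{\varepsilon,r(x)\}$, and a remote point satisfies $r(x)>\bar\nu^2$. Hence

$$
\delta_l\le\tau(x)\ \text{ if $x$ has level $l$},\qquad c_0\bar\nu^{2b}\le\tau(x)\ \text{ if $x$ is remote}. \tag{15}
$$

**Algorithm 5** (subroutine for an admissible box $E$).

*Step 0 (initialization).* Evaluate $T$ and $F$ on a set $\mathcal N\subset X$ of at most $C$ points such that every point of $X$ is within $c_0\bar\nu^{2b}/(2\Lambda)$ of $\mathcal N$. At each level compute the interpolant of Lemma 4(i) and start an empty list. Let $\widetilde T(x)$ be the value of the interpolant at the level of $x$. For remote $x$, let it be the value of $T$ at a nearest point of $\mathcal N$. Define componentwise

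$$
\widehat T_i(x)=\inf_{x'\in X}\{\widetilde T_i(x')+\tau(x')+\Lambda\|x-x'\|\}.
$$

*Step 1 (convexified model).* Let $\mathcal Z$ consist of the pairs $(x',F(x'))$ with $x'\in\mathcal N$, together with the pairs $(x',t-\delta_l)$ with $(x',t)\in Z_l$ for some $l$. Put

$$
m(x)=\max_{(x',t)\in\mathcal Z}\{t-\Lambda\|x-x'\|\}.
$$

Let $\varphi$ be the convex envelope of $m+\frac\eta2\|\cdot\|^2$ on $X$, with $\varphi=+\infty$ outside $X$.

*Step 2.* Find $y\in X$ such that

$$
g:=v(y)+\eta y-\widehat T(y)\in\partial\varphi(y). \tag{16}
$$

*Step 3.* Write $y=\sum_i\alpha_ix^{(i)}$ as a convex combination of at most $n+2$ points of $X$ with $\varphi(y)=\sum_i\alpha_i\big(m(x^{(i)})+\frac\eta2\|x^{(i)}\|^2\big)$. Evaluate $F$ at these points. Return $y$ if

$$
F(x^{(i)})\le m(x^{(i)})+\tau(x^{(i)})\qquad\text{for all }i. \tag{17}
$$

*Step 4.* Otherwise take one $x^{(i)}$ violating (17), append $(x^{(i)},F(x^{(i)}))$ to the list of its level, and go to Step 1.

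**Lemma 6.** *Under Assumption 1, Algorithm 5 is well defined and stops after at most $C(\Pi+\log L)$ evaluations. For its output $y$ there are $y'\in X$ and $v'\in A(y')$ with*

$$
\|y'-y\|+\|v'-v(y)\|\le C_1\sqrt{\tau(y)}, \tag{18}
$$

*where $C_1$ does not depend on $c_0$.*

*Proof.* By (15), $\|\widetilde T-T\|\le\tau$ on $X$. Hence each $\widehat T_i$ is Lipschitz and satisfies $T_i\le\widehat T_i\le T_i+2\tau$. By (8) and the Lipschitz continuity of $F$, we have $m\le F$, and so $\varphi\le F_\eta$ on $X$.

The function $m$ is continuous, so the graph of $m+\frac\eta2\|\cdot\|^2$ over $X$ has a compact convex hull. Thus $\varphi$ is closed, and Carathéodory's theorem gives the representation in Step 3. The continuous map

$$
y\mapsto\operatorname{prox}_\varphi\big(y+v(y)+\eta y-\widehat T(y)\big)
$$

sends $X$ into itself. By Brouwer's theorem it has a fixed point, which solves (16).

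A remote point satisfies (17), by (15) and the choice of $\mathcal N$. So does a point $x$ of level $l$ with $(x,F(x))\in Z_l$. Therefore Step 4 always appends a pair outside the current $Z_l$. Summing the bounds of Lemma 4 over the levels gives the stated number of evaluations.

It remains to prove (18). Since $r$ is $1$-Lipschitz and $c_0\le4^{-b}$, for $x\in X$ we have

$$
\tau(x)\le2^b\tau(y)+2^bc_0\|x-y\|^b\le2^b\tau(y)+\|x-y\|^2.
$$

Combining this with (4) and (17) yields

$$
F_\eta(y)\le\sum_i\alpha_i\big(F_\eta(x^{(i)})-\|x^{(i)}-y\|^2\big)\le\varphi(y)+2^b\tau(y).
$$

By (16) it follows that

$$
F_\eta(x)\ge\varphi(x)\ge F_\eta(y)+\langle g,x-y\rangle-2^b\tau(y)\qquad\text{for }x\in X.
$$

Let $y'$ minimize $F_\eta(x)-\langle g,x\rangle+\frac12\|x-y\|^2$ over $X$. The last inequality gives $\|y'-y\|^2\le2^{b+1}\tau(y)$. The optimality condition is $g+y-y'\in\partial F(y')+\eta y'+N_X(y')$, and therefore

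$$
v':=v(y)+T(y')-\widehat T(y)+(1+\eta)(y-y')\in A(y').
$$

Finally, $\|T(y')-\widehat T(y)\|\le\Lambda\|y'-y\|+2\sqrt n\,\tau(y)$ and $\tau(y)\le1$. This proves (18). □

**Theorem 7.** *Suppose Assumptions 1 and 2 hold and $c_0$ is a sufficiently small constant. Let $y$ be the output of Algorithm 5 for an admissible box $E$.*

(i) *If $r(y)\le\varepsilon$, then $y$ is an $\varepsilon$-solution.*

(ii) *If $r(y)>\varepsilon$, then*

$$
\langle y-\pi(y),\bar x-x\rangle>0\qquad\text{for all }x\in E. \tag{19}
$$

*Proof.* Let $C_2$ be a Lipschitz constant of $(x,v)\mapsto\langle v,x-\bar x\rangle+\kappa\|v\|^{1+\gamma}$ on the set $\|x\|\le1$, $\|v\|\le3^p+C_1$, chosen independently of $\bar x$. Fix $c_0\le 4^{-b}$ so that $C_1\sqrt{c_0}\le1/2$ and $C_1C_2\sqrt{c_0}\le\mu/4$.

(i) Here $\|v(y)\|\le\varepsilon/2$, and the right side of (18) is at most $\varepsilon/2$.

(ii) Write $r=r(y)$ and $w=(y-\pi(y))/r$, so that $v(y)=-\mu r^pw$. Apply (5) to the pair $(y',v')$ in (18). We obtain

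$$
\langle v(y),y-\bar x\rangle\ge-\kappa\|v(y)\|^{1+\gamma}-\frac\mu4r^{p+1}.
$$

Dividing by $\mu r^p$ and using (14) gives $\langle w,\bar x-y\rangle\ge-3r/4$. Hence $\langle w,\bar x-\pi(y)\rangle\ge r/4$. Since $\langle w,x-\pi(y)\rangle\le0$ for $x\in E$, inequality (19) follows. □

## 3. Algorithm and Convergence Analysis

The algorithm alternates a $\mathcal V$-step, which runs the subroutine on a box parallel to $\mathcal V$, with a cutting-plane step in $\mathcal U$. Moving a direction into $\mathcal V$ makes later $\mathcal V$-steps more expensive. To compensate, each new direction is located less accurately than the preceding one. The balance is reached at

$$
d_1=L^{2^{-n}}\sqrt{\log L},\qquad d_i=L^{2^{i-1-n}}\quad(2\le i\le n),\qquad s_i=\varepsilon^{1/d_i}. \tag{20}
$$

**Algorithm 8** (decomposition method for (2)).

*Step 0 (initialization).* Set $j=0$, $\mathcal V=\{0\}$ and $\mathcal U=R^n$. Let $\mathcal C$ be the closed unit ball of $\mathcal U$.

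*Step 1 (decomposition).* Suppose $j<n$ and there are a unit vector $a\in\mathcal U$ and a number $\beta$ with $|\langle a,u\rangle-\beta|\le s_{j+1}$ for all $u\in\mathcal C$. Then set $(a_{j+1},\beta_{j+1})=(a,\beta)$, add $a$ to the basis of $\mathcal V$, and increase $j$ by one. In that case also put $\mathcal U=\mathcal V^\perp$ and reset $\mathcal C$ to the unit ball of $\mathcal U$.

*Step 2 ($\mathcal V$-step).* Let $u$ be the centroid of $\mathcal C$, with $u=0$ if $j=n$. Run Algorithm 5 on the box (7), and let $y$ be its output.

*Step 3.* If $r(y)\le\varepsilon$, stop and return $y$.

*Step 4 ($\mathcal U$-step).* Replace $\mathcal C$ by $\{u'\in\mathcal C:\langle y-\pi(y),u'-u\rangle\ge0\}$, and go to Step 1.

**Theorem 9.** *There are $\varepsilon_0>0$ and $C$, depending only on $n,D,B,R,\kappa,\gamma$, with the following property. For every problem satisfying Assumptions 1 and 2 and every $\varepsilon\le\varepsilon_0$, Algorithm 8 returns an $\varepsilon$-solution after at most*

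$$
C\,L^{1-2^{-n}}\sqrt{\log L} \tag{21}
$$

*evaluations.*

*Proof.* For small $\varepsilon$ we have $1\le d_i\le\sqrt{L\log L}$, so $\varepsilon$ and all $s_i$ are at most $\bar\nu$. Write $\bar x=\bar x_{\mathcal V}+\bar x_{\mathcal U}$. We claim that throughout the algorithm

$$
|\langle a_i,\bar x\rangle-\beta_i|\le s_i\quad(i\le j),\qquad \bar x_{\mathcal U}\in\mathcal C. \tag{22}
$$

This holds initially and is preserved by Step 1. When it holds, $u+\bar x_{\mathcal V}\in E$. Thus $r\le3$ on $X$, and $E$ is admissible. If the algorithm does not stop, (19) with $x=u+\bar x_{\mathcal V}$ gives

$$
\langle y-\pi(y),\bar x_{\mathcal U}-u\rangle>0. \tag{23}
$$

So Step 4 preserves (22), and its cut has a nonzero normal in $\mathcal U$. For $j=n$, inequality (23) is impossible, and the algorithm stops after one $\mathcal V$-step. By Theorem 7(i), any output is an $\varepsilon$-solution.

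We now count the cuts made with a given $j<n$. Put $k=n-j$. If the test in Step 1 fails, then for each hyperplane of $\mathcal U$ some point of $\mathcal C$ lies at distance greater than $s_{j+1}$ from it. Choosing vertices successively gives a simplex in $\mathcal C$ of volume at least $s_{j+1}^k/k!$. By Grünbaum's theorem [19], a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. Hence at most $C\log(1/s_{j+1})=CL/d_{j+1}$ $\mathcal V$-steps use this value of $j$.

Put $\Pi_j=d_1\cdots d_j$. By Lemma 6, the total number of evaluations is at most

$$
C\sum_{j=0}^{n-1}\frac{L}{d_{j+1}}(\Pi_j+\log L)+C(\Pi_n+\log L). \tag{24}
$$

We have $\Pi_0=1$, while $\Pi_j=L^{2^{j-n}-2^{-n}}\sqrt{\log L}\ge\log L$ for $j\ge1$ and small $\varepsilon$. Substituting (20) shows that every term of (24) is bounded by (21). □

**Remark 10.** Run Algorithm 8 repeatedly, doubling $L$ each time. After $k$ evaluations, with $k$ large, the latest output is an $\varepsilon_k$-solution with

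$$
\varepsilon_k\le\exp\Big(-c\,\big(k/\sqrt{\log k}\big)^{2^n/(2^n-1)}\Big).
$$

This is R-superlinear convergence in the sense of Definition 1, with every evaluation counted and with one constant for the whole class.

## 4. Lower Bounds

In this section $X$ is the unit ball. We regard a method's output as its last query.

### 4.1. The Exponent Is Optimal

**Theorem 11.** *Fix $n\ge1$, $B,R>0$ and an integer $h\ge0$. Suppose a deterministic method finds an $\varepsilon$-solution of every problem with $F=0$ that satisfies Assumptions 1 and 2 with $\kappa=0$. For small $\varepsilon$, it needs at least*

$$
c\,(L/\log L)^{1-2^{-n}}
$$

*queries in the worst case, even if each query returns all derivatives of $T$ up to order $h$. Here $c$ depends only on $n,B,R,h$.*

*Proof.* Constants in this proof may depend on $h$. For an integer $q\ge2$ put

$$
d_i=q^{2^{i-1}},\qquad N_i=d_1\cdots d_i=q^{2^i-1},\qquad N_0=1,\qquad N=N_n-1.
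$$

Note that $d_i=qN_{i-1}$. We construct answers to $N$ queries $x^{(1)},\dots,x^{(N)}$. After each query we move the solution by adding a large term that vanishes at all earlier queries.

*Boxes and weights.* We maintain nested coordinate boxes $Q_k$, with centers $z^{(k)}$ and half-sides $\ell_{k,i}$, starting from $Q_0=[-1,1]^n$. We also maintain real polynomials $P_1,\dots,P_n$, initially equal to $1$. The polynomial $P_j$ involves only $x_1,\dots,x_j$, has degree less than $d_i$ in $x_i$, and satisfies $1\le|P_j|\le2$ on the current box.

On receiving $x^{(k)}$, let $j\le n$ be the largest index such that $N_{j-1}$ divides $k$. Fewer than $N_j$ indices $l$ satisfy $N_j\lfloor k/N_j\rfloor<l\le k$. The space allowed for $P_j$ has dimension $N_j$. We can therefore replace $P_j$ by a nonzero polynomial in that space vanishing at all these queries $x^{(l)}$.

Let $Q'$ be obtained from $Q_{k-1}$ by contracting its first $j$ sides about their midpoints by the factor $1/(2n)$. Normalize $P_j$ so that $\max_{Q'}|P_j|=2$. Markov's inequality states that $\max|P'|\le d^2\max|P|$ on $[-1,1]$ for a univariate polynomial of degree at most $d$ [20, Chapter 4]. It gives $|\partial_iP_j|\le4nd_i^2/\ell_{k-1,i}$ on $Q'$ for $i\le j$.

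Set $\theta=1/(8n^2d_n^2)$. Choose $Q_k\subset Q'$ containing a maximum point of $|P_j|$, with $\ell_{k,i}=\theta\ell_{k-1,i}$ for $i\le j$ and with the other sides unchanged. Then $1\le|P_j|\le2$ on $Q_k$, as required. Side $i$ shrinks exactly when $N_{i-1}$ divides $k$, so

$$
\ell_{k,i}=\theta^{\lfloor k/N_{i-1}\rfloor}. \tag{25}
$$

After step $k$, each $P_i$ vanishes at the queries $x^{(l)}$ with

$$
N_i\lfloor k/N_i\rfloor<l\le N_{i-1}\lfloor k/N_{i-1}\rfloor.
$$

Indeed, this range is empty for $i<j$, is the range just treated for $i=j$, and is unchanged from step $k-1$ for $i>j$. These ranges partition $\{1,\dots,k\}$. Let $w_k=(P_1\cdots P_n)^{2h+2}$, formed after step $k$, and let $W=2^{n(2h+2)}$. Then $w_k\ge0$ on $R^n$, and

$$
1\le w_k\le W\ \text{ on }Q_k,\qquad w_k\text{ vanishes to order greater than $h$ at }x^{(1)},\dots,x^{(k)}. \tag{26}
$$

In particular, no query lies in $Q_N$.

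*The operator.* Define

$$
Y_k(x)=W^{k-1}w_{k-1}(x)\,\operatorname{diag}(\ell_{k,i}^{-2})\,(x-z^{(k)}),\qquad Y=\sum_{k=1}^NY_k.
$$

Query $k$ is answered according to the map $\sigma(Y_1+\dots+Y_k)$, where the scale $\sigma>0$ is specified below. At the end put $\bar x=z^{(N)}$ and

$$
T_0(x)=Y(x)+w_N(x)\Big(M(x-\bar x)-\frac{Y(\bar x)}{w_N(\bar x)}\Big),\qquad T=\sigma T_0. \tag{27}
$$

Here $M$ is the larger of $\|Y(\bar x)\|/\min_i\ell_{N,i}$ and the Lipschitz constant of $Y/w_N$ on $Q_N$. By (26), $T$ agrees with every answer given.

*The Minty condition.* Fix $0\le k\le N$, and write

$$
\xi_i=(x_i-z_i^{(k)})/\ell_{k,i},\qquad \zeta_i=(\bar x_i-z_i^{(k)})/\ell_{k,i}.
$$

Either side $i$ never changes after step $k$, or its next change places it inside its contracted middle part. Thus $|\zeta_i|\le1/(2n)$ and $\|\zeta\|\le1/2$. Taking $k=0$ shows that $\bar x\in X$. For $k\ge1$,

$$
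\langle Y_k(x),x-\bar x\rangle=W^{k-1}w_{k-1}(x)\langle\xi,\xi-\zeta\rangle.
$$

The last inner product is at least $\|\xi\|^2-\|\xi\|/2$. It is therefore at least $-1/16$ everywhere, and at least $1/2$ outside $Q_k$.

Let $x\in Q_{k-1}\setminus Q_k$. The terms with index greater than $k$ are nonnegative, so (26) gives

$$
\langle Y(x),x-\bar x\rangle\ge\frac{W^{k-1}}2-\frac1{16}\sum_{l=1}^{k-1}W^l\ge\frac14.
$$

Outside $Q_N$, the second term of $T_0$ contributes a nonnegative amount, by the choice of $M$. On $Q_N$ we have

$$
\frac{\langle T_0(x),x-\bar x\rangle}{w_N(x)}=M\|x-\bar x\|^2+\Big\langle\frac{Y(x)}{w_N(x)}-\frac{Y(\bar x)}{w_N(\bar x)},\,x-\bar x\Big\rangle\ge0.
$$

Hence Assumption 2 holds with $\kappa=0$, and

$$
\langle T(x^{(k)}),x^{(k)}-\bar x\rangle\ge\sigma/4\qquad\text{for all }k. \tag{28}
$$

*The analytic bound.* A univariate polynomial of degree at most $d$ satisfies $|P(t)|\le(2|t|+1)^d\max_{[-1,1]}|P|$ for $t\in\mathbb C$, by Bernstein's growth inequality [20, Chapter 4]. Every polynomial $P_j$ used above is bounded by $2$ on $Q_N$. Applying the inequality in each variable bounds it by $2\prod_i(C/\ell_{N,i})^{d_i}$ on the polydisc $|x_i|\le1+R$. By (25),

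$$
d_i\log(1/\ell_{N,i})\le\frac{d_iN}{N_{i-1}}\log(1/\theta)=qN\log(1/\theta)\le C\Gamma,\qquad \Gamma:=q^{2^n}\log q. \tag{29}
$$

Thus all $w_k$ and $Y$ are bounded by $e^{C\Gamma}$ on that polydisc. Cauchy's estimates and $w_N\ge1$ on $Q_N$ give $M\le e^{C\Gamma}$. Consequently $\|T_0\|\le e^{C_3\Gamma}$ on the polydisc, with $C_3$ independent of the queries. The scale $\sigma=Be^{-C_3\Gamma}$ can therefore be fixed in advance, and it ensures Assumption 1.

*Conclusion.* Suppose some query is an $\varepsilon$-solution, with associated pair $(y',v')$. By (28) and the Lipschitz continuity of $T$,

$$
2\varepsilon\ge\langle v',y'-\bar x\rangle\ge\langle T(y'),y'-\bar x\rangle\ge\sigma/4-C\varepsilon.
$$

This forces $L\le Cq^{2^n}\log q$. For $q=\lfloor c'(L/\log L)^{2^{-n}}\rfloor$, with $c'$ small and $L$ large, that is false. So $q^{2^n-1}-1$ queries do not suffice. □

Theorems 9 and 11 together prove (3).

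### 4.2. Convex Minimization

The large terms added in the preceding proof destroy monotonicity. A different construction shows that the $O(\log\log(1/\varepsilon))$ count associated with Newton's method cannot hold uniformly even for convex minimization.

**Theorem 12.** *Fix $n\ge1$ and $B,R>0$. Suppose a deterministic method finds an $\varepsilon$-solution whenever $T=0$ and $F$ is convex and satisfies Assumption 1 with $D=1$. For small $\varepsilon$, it needs at least $c\sqrt{L/\log L}$ queries in the worst case, even if each query returns $F$ and $\nabla F$.*

*Proof.* We use functions of the first coordinate only, so assume $n=1$. Given $N\ge1$, put

$$
\Delta=6N+2,\qquad\theta=\Delta^{-5},\qquad\omega_i=\theta^{(\Delta-i)(\Delta-i+1)/2}\quad(0\le i\le\Delta).
$$

Call $f(x)=\sum_{i=2}^{\Delta}c_i(x-z)^i$ *$\tau$-centered at $z$* if $|c_i-\omega_i|\le\tau\omega_i$ for even $i$ and $|c_i|\le\tau\omega_i$ for odd $i$.

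Suppose $\tau\le\theta$. Since $\omega_{i-1}\omega_{i+1}=\theta\omega_i^2$, each odd term can be bounded by its two neighbors using the arithmetic–geometric mean inequality. This gives

$$
f''(x)\ge\big(2(1-\theta)-\Delta^2\sqrt\theta\big)\sum_{i\ge2\text{ even}}\omega_i(x-z)^{i-2}\ge\omega_2. \tag{30}
$$

Start with the polynomial that is $0$-centered at $0$. On receiving $x^{(k)}$, set

$$
I=\Delta-6k,\qquad\lambda=\theta^{6k},\qquad r_k=\theta^3\lambda.
$$

Choose a new center $z'\in\{z-2r_k,z+2r_k\}$ at distance at least $2r_k$ from $x^{(k)}$. All later moves total less than $r_k$, so later centers stay at distance at least $r_k$ from $x^{(k)}$. We show how to recenter $f$ at $z'$ without changing earlier answers.

The ratio of $\omega_{i+1}\lambda^{i+1}$ to $\omega_i\lambda^i$ is $\theta^{i-I}$. Hence these numbers have maximum $\Omega=\omega_I\lambda^I$, and

$$
\omega_{I+s}\lambda^{I+s}=\Omega\,\theta^{s(s-1)/2}\qquad(0\le s\le\Delta-I). \tag{31}
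$$

With $t=x-z'$, write $f=\sum_ic_it^i+G(t)$, using the old coefficients $c_i$. Put $\mu=2\Delta\theta^3$. The binomial theorem bounds the coefficients of $G$ by

$$
|G_i|\lambda^i\le2\sum_{l>i}\omega_l\lambda^l\mu^{l-i}.
$$

Thus $|G_i|\le4\mu\omega_i$ for $i\ge I$, and $|G_i|\lambda^i\le4\mu\Omega$ for $i<I$.

Define

$$
\chi(t)=\prod_{l<k}\Big(1-\frac{t}{x^{(l)}-z'}\Big)^2,
$$

and let $H$ be the Taylor polynomial of degree $I-1$ of $G/\chi$ at $0$. Replace $f$ by $f-\chi H$. This preserves values and derivatives at earlier queries. The degree remains at most $\Delta$, and the new coefficients below degree $I$ equal the old ones. In particular, those of degrees $0$ and $1$ vanish.

It remains to bound the coefficients of $\chi H$ of degree at least $I$. Write $\|P\|_\lambda=\sum_i|P_i|\lambda^i$. The roots of $\chi$ have modulus at least $\lambda\theta^{-3}$, so $\|1/\chi\|_\lambda\le(1-\theta^3)^{-2N}\le2$. Hence $\|H\|_\lambda\le8\Delta\mu\Omega$.

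Counting multiplicities, the $s$th smallest root modulus is at least $r_{k-\lceil s/2\rceil}\ge\lambda\theta^{-s-1}$. Since $2N\theta\le1$, it follows that $|\chi_s|\lambda^s\le\theta^{s(s+1)/2}$. The coefficient of $t^{I+s}$ in $\chi H$ involves only coefficients of $\chi$ of index greater than $s$. By (31), it has modulus at most $8\Delta\mu\,\omega_{I+s}$.

Each step therefore increases $\tau$ by at most $12\Delta\mu=24\Delta^2\theta^3$. Thus $\tau\le\theta$ throughout the $N$ steps. We answer query $k$ with the updated polynomial.

By (30), the final polynomial is convex and has minimum $0$ at its center, which lies in $X$. At every query its value is at least $\omega_2r_N^2/2\ge\exp(-CN^2\log(N+1))$. Its modulus is at most $2\Delta(2+R)^\Delta$ on the complex disc of radius $1+R$. Multiplying all answers by $B/(2\Delta(2+R)^\Delta)$ therefore ensures Assumption 1 and preserves this form of the lower estimate. By (6), a query can be an $\varepsilon$-solution only if $L\le CN^2\log(N+1)$. □

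## 5. An Illustration: Constrained and Cone Programs

Because Theorem 9 is uniform, the penalty parameter may depend on the accuracy. For convex programs this removes the need for a constraint qualification.

**Corollary 13.** *Let (1) be feasible. Suppose that $f$ and the finitely many $g_j$ are convex on $X$, and that each has the form of $F$ in Assumption 1. For small $\varepsilon$, using $O(L^{1-2^{-n}}\sqrt{\log L})$ values of these functions, one can find $y\in X$ with*

$$
f(y)\le f^*+C\varepsilon,\qquad g_j(y)\le C\varepsilon\quad(j\in J),
$$

*where $f^*$ is the optimal value. The constants depend only on $n,D,B,R,|J|$.*

*Proof.* Put $G=\max\{0,\max_jg_j\}$. The convex functions $\varepsilon f+G$, $0<\varepsilon\le1$, satisfy Assumptions 1 and 2 with common constants. Apply Theorem 9 with accuracy $\varepsilon^2$. By (6),

$$
\varepsilon f(y)+G(y)\le\varepsilon f^*+C\varepsilon^2.
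$$

Both conclusions follow, since $G\ge0$ and $f$ is bounded on $X$. □

Semidefinite constraints fit Assumption 1 directly. So do second-order cone constraints, because

$$
\|w\|-t=\lambda_{\max}\begin{pmatrix}-t&w^{\top}\\ w&-tI\end{pmatrix}.
$$

Finally, consider on the unit ball the cone program used as a test problem in [1]:

$$
\min\ \tfrac12x^{\top}Hx\quad\text{s.t.}\quad x\in\mathcal K=\{(t_j,w_j)_{j=1}^m:\ \|w_j\|\le t_j\ \text{for all }j\}. \tag{32}
$$

Let the symmetric matrix $H$ be possibly indefinite, and suppose that the apex $\bar x=0$ is a minimizer, so that $x^{\top}Hx\ge0$ on $\mathcal K$. Put $G(x)=\max\{0,\max_j(\|w_j\|-t_j)\}$ and $F=\frac12x^{\top}Hx+\rho G$.

Increasing each $t_j$ by its violation shows that $\operatorname{dist}(x,\mathcal K)\le\sqrt m\,G(x)$. Comparing $x$ with its projection onto $\mathcal K$ then gives $x^{\top}Hx\ge-2\sqrt m\,\|H\|\,G(x)$ for $\|x\|\le1$. Since $G$ is positively homogeneous,

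$$
\frac{d}{ds}F(sx)\Big|_{s=1}=x^{\top}Hx+\rho G(x)\ge0\qquad\text{if }\rho\ge2\sqrt m\,\|H\|.
$$

Proposition 2(ii) therefore places this nonconvex penalty function within the scope of Theorem 9, even when the apex is not an isolated minimizer.
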